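\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\nn}{\nonumber}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1 :}}
\newcommand{\done}{\hspace*{\fill}$\Box$\smallskip}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{Flocking control against $f$ malicious agents with large, changeable and selective gains: $3f$ agents are necessary and locally sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many malicious agents a flock can contain without removing them. Among $N$ double integrators, $f$ identified agents vary their attraction and repulsion gains arbitrarily within known intervals, and apply a separate time-varying alignment gain matrix to each neighbor. Suppose that the potential barrier is high enough and that the bound on the alignment gains exceeds an explicit value set by the potentials. We prove that some connected formation can be locally stabilized if and only if $N\geq 3f$ and at most one malicious agent can switch off both of its potential gains. Necessity holds for every controller, including centralized ones with unbounded inputs: two malicious agents within two hops of each other can destabilize the flock. For formations lying in a hyperplane, scalar gains are enough to do so. Sufficiency holds for every bound on the alignment gains, with a linear distributed controller that estimates no parameter.
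\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{locking} control seeks local rules under which a group of agents reaches one velocity and one shape, without collisions or broken links. The standard realization of Reynolds' rules \cite{rey} adds a velocity alignment term to the gradient of an attractive and repulsive potential \cite{olf,tan}. Its analysis assumes that every agent applies the agreed law.

When misbehaving agents can be ignored, the limits of resilience are well understood. Byzantine agreement among $N$ processors with $f$ faults needs $N\geq 3f+1$ \cite{psl}. Graph robustness characterizes the success of consensus algorithms that discard extreme values \cite{leb,dib}, and it has been used for resilient flocking \cite{sau}. These results ask nothing of the faulty agents themselves. A compromised vehicle, however, stays in the air and reacts to the vehicles around it.

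Zhang, Yang, Jiang and Cao \cite{zh} proposed to keep such an agent in the flock. Their malicious agent falsifies three constant gains, and its neighbors surround it symmetrically so that the forces on it cancel. They left open the cases of changeable parameters, of selective action on neighbors, and of several malicious agents. The recent work \cite{cage} confines a compromised agent by repulsive cages. In herding, a few robots guide several noncooperative agents whose reaction laws are fixed \cite{pie,lic,lam}, and a single fast point vortex can steer any number of others \cite{dor}. These results suggest that very few normal agents might be enough. To our knowledge, no resilience threshold has been established for agents that stay in the flock and change their gains adversarially.

This paper treats the three open cases together. The identities of the malicious agents and the ranges of their gains are known, and selection acts on the alignment term. The contributions are as follows.

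\begin{enumerate}
\item If the alignment gains may exceed an explicit value, no controller can stabilize a formation in which two malicious agents are neighbors or share a neighbor (Theorem 1). Under a uniform version of this bound, such a pair breaks a link from every initial state with distinct malicious velocities (Theorem 2). The attack uses matrix gains. For Theorem 1, scalar gains suffice when the formation lies in a hyperplane.
\item If the neighborhoods are disjoint and satisfy a balance condition and a steerability condition, a linear controller stabilizes the formation locally and exponentially (Theorem 3). If every malicious agent is steerable, the swarm can also carry them along a prescribed, slowly accelerating trajectory (Corollary 1).
\item For a high potential barrier and large alignment gains, these results give the exact threshold $N\geq3f$, provided that at most one malicious agent can switch off its potential. This proviso is also necessary (Theorem 4).
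\end{enumerate}

The cancellation of forces by symmetry is taken from \cite{zh}, and equilibria under all radial force laws go back to Leech \cite{lee}. The impossibility proof uses a Chetaev function \cite{kha}. Its mechanism resembles the conflict between an unstable pole and a slower right half plane zero \cite{fre}. The last step of the stability proof is a cascade argument as in \cite{lfs}.

Section II gives the model and the problem. Section III contains the impossibility results, the controller and the threshold. Section IV gives examples, and Section V concludes.

\section{Preliminaries}
Notations: $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the induced matrix norm. For $z\neq0$, let $\Pi_z\triangleq zz^T/|z|^2$. Differential relations hold almost everywhere. We use repeatedly that $\dot z=-Az+g$ and $z^TAz\geq\alpha|z|^2$ imply $\frac{d}{dt}|z|\leq-\alpha|z|+|g|$.

\subsection{Flocking of a swarm}
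The swarm consists of $N\geq2$ agents
\begin{align}
\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad x_i,v_i,u_i\in\mathbb{R}^m,\label{sys}
\end{align}
with $m\geq1$. Write $x_{ij}\triangleq x_i-x_j$ and $v_{ij}\triangleq v_i-v_j$. Two agents are \emph{neighbors}, or \emph{linked}, if $|x_{ij}|<R$. The set of neighbors of agent $i$ is $\cN(i)$.

We use the bounded potentials of \cite{zh}. For a barrier height $E>0$, put $b\triangleq R^2/E$, $c\triangleq R^2+b$, and
\begin{align}
V_a(d)\triangleq\frac{d^2}{c-d^2},\quad V_r(d)\triangleq\frac{R^2-d^2}{d^2+b},\quad 0\leq d\leq R.\nn
\end{align}
Then $V_a'=2cd/(c-d^2)^2$ and $V_a''=2c(c+3d^2)/(c-d^2)^3$ are positive on $(0,R]$. With $\chi\triangleq(c-d^2)/(d^2+b)$,
\begin{align}
\frac{V_r'}{V_a'}=-\chi^2,\qquad \frac{V_r''}{V_a''}=\frac{3d^2-b}{c+3d^2}\,\chi^3.\label{ratio}
\end{align}
For $k=(k_a,k_r)$, let $\tilde V_k\triangleq k_aV_a+k_rV_r$ and $W_k(z)\triangleq\tilde V_k(|z|)$. The function $W_k$ is smooth on the closed ball $|z|\leq R$. Its gradient and Hessian at $z\neq0$ are
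\begin{align}
\nabla W_k(z)&=\frac{\tilde V_k'(|z|)}{|z|}\,z,\label{grad}\\
H_k(z)&=\tilde V_k''(|z|)\Pi_z+\frac{\tilde V_k'(|z|)}{|z|}(I-\Pi_z).\label{hess}
\end{align}

\subsection{Malicious agents}
Let $\cM$ be the set of malicious agents, with $|\cM|=f\geq1$. The other agents are \emph{normal}. Agent $i\in\cM$ applies $u_i=w_i+F_i$, where
\begin{align}
w_i\triangleq\!\sum_{j\in\cN(i)}\!K_{ij}(t)v_{ji},\quad F_i\triangleq\!\sum_{j\in\cN(i)}\!\nabla W_{k^i(t)}(x_{ji}).\label{mal}
\end{align}
The conventional flocking law has $K_{ij}=I$ and $k^i=(1,1)$. The model of \cite{zh} has $f=1$, $K_{ij}=k_vI$, and constant gains.

\head{Assumption 1} The signals $K_{ij}(t)\in\mathbb{R}^{m\times m}$ and $k^i(t)$ are measurable, $\|K_{ij}(t)\|\leq\bar k_v$, and $k^i(t)\in P_i$. Each $P_i$ is a product of two compact intervals of positive length. The normal agents know $\cM$, $\bar k_v$ and the sets $P_i$.\done

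An \emph{attack} is a choice of these signals, possibly by feedback and in collusion. Let $f_0$ be the number of agents $i\in\cM$ with $(0,0)\in P_i$.

\head{Assumption 2} If $(0,0)\notin P_i$, then $|k_a|<(E+1)^2|k_r|$ on all of $P_i$, or $|k_r|<(E+1)^2|k_a|$ on all of $P_i$.\done

If $(0,0)\notin P_i$, one of its two intervals excludes zero. Hence Assumption 2 holds for all sufficiently large $E$. It is used only to construct formations.

\subsection{Problem formulation}
A \emph{formation} is a configuration $x^*$ of $N$ distinct points whose graph is connected and in which no distance equals $R$. The flocking error is
\begin{align}
\cD\triangleq\max_{i,j}\big(|x_{ij}-x^*_{ij}|+|v_{ij}|\big).\nn
\end{align}
When $\cD$ is small, the graph equals that of $x^*$ and there is no collision.

A \emph{controller} is any causal rule that gives locally integrable inputs to the normal agents. It may be centralized and may have memory. As usual, it must yield an absolutely continuous solution against the feedback attacks below, with sign functions understood in Filippov's sense. Our estimates apply to every such solution.

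\head{Definition 1} A controller \emph{contains} the malicious agents at $x^*$ if for every $\varepsilon>0$ there is $\delta>0$ with the following property. Under every attack, $\cD(0)<\delta$ implies that $\cD(t)<\varepsilon$ for all $t\geq0$, that $\cD(t)\to0$, and that $u_i(t)\to0$ for all $i\in\cM$.\done

\head{Problem $\mathcal F$} Find a formation $x^*$ and a controller that contains the malicious agents at $x^*$.\done

\head{Remark 1} Some restriction on the initial state is unavoidable for $f\geq2$. With $K_{ij}=0$, the malicious accelerations are bounded by a constant $a$. Two malicious agents with initial relative speed $v$ then undergo a relative displacement of at least $v^2/(4a)$. If $v^2>8a(N-1)R$, the graph cannot stay connected.\done

\section{Main result}

\subsection{Malicious agent containment analysis}
\head{Definition 2} The \emph{cell} of $i\in\cM$ is $\{i\}\cup\cN(i)$. Two malicious agents \emph{overlap} if their cells intersect. Agent $i$ is \emph{balanced} at $x^*$ if $\sum_{j\in\cN(i)}\nabla W_k(x^*_{ji})=0$ for all $k\in P_i$.\done

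We first describe the attack of two overlapping agents $p$ and $q$. Let $S_i\triangleq\sum_{j\in\cN(i)}|v_{ji}|$ and $S\triangleq S_p+S_q$. Passing through a common member of the two cells gives
\begin{align}
|v_{pq}|\leq S.\label{tri}
\end{align}
The two agents keep $k^p$ and $k^q$ constant, choose a unit vector $n$, and apply
\begin{align}
w_p=\bar k_vS_p\,n,\qquad w_q=-\bar k_vS_q\,n.\label{att}
\end{align}
This feedback is Lipschitz for fixed neighbor sets. It satisfies Assumption 1 with $K_{pj}=\bar k_vnv_{jp}^T/|v_{jp}|$ and $K_{qj}=-\bar k_vnv_{jq}^T/|v_{jq}|$, where a gain is zero if its denominator vanishes.

\head{Lemma 1} Let $0<\Lambda<\bar k_v^2/4$, $\theta\triangleq1/\sqrt\Lambda$, and
\begin{align}
\xi\triangleq n^T\big(v_{pq}+\theta(F_p-F_q)\big).\nn
\end{align}
Suppose that on $(\tau,\infty)$ the agents $p$ and $q$ overlap, have constant neighbor sets, and use the attack (\ref{att}). Suppose also that $\|H_{k^i}(x_{ji})\|\leq\Lambda$ there for $i\in\{p,q\}$ and $j\in\cN(i)$, and that $\xi(\tau^+)\geq0$. Then, whatever the inputs of the other agents, either $S\equiv0$ on $(\tau,\infty)$ or $|x_{pq}|\to\infty$.\done

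\head{Proof} Since the neighbor sets and potential gains are constant, $|\dot F_p|+|\dot F_q|\leq\Lambda S$. By (\ref{tri}),
\begin{align}
n^T(F_p-F_q)=\frac{\xi-n^Tv_{pq}}{\theta}\geq\frac{\xi-S}{\theta}.\nn
\end{align}
Therefore
\begin{align}
\dot\xi&=\bar k_vS+n^T(F_p-F_q)+\theta n^T(\dot F_p-\dot F_q)\nn\\
&\geq\sqrt\Lambda\,\xi+(\bar k_v-2\sqrt\Lambda)S.\label{key}
\end{align}
Thus $e^{-\sqrt\Lambda t}\xi$ is nonnegative and nondecreasing. If the continuous function $S$ is not identically zero, this quantity becomes positive, so $\xi\to\infty$. The forces $F_p$ and $F_q$ are bounded. Hence $n^Tv_{pq}\to\infty$, and then $n^Tx_{pq}\to\infty$.\done

\head{Remark 2} To change the force on a malicious agent, a neighbor must move relative to it. This motion also gives the agent an alignment input, so corrections have to be slow. A shared neighbor cannot match two different velocities, so by (\ref{tri}) the pair can make its velocity difference grow quickly. Inequality (\ref{key}) shows that the two demands conflict when $\bar k_v>2\sqrt\Lambda$.\done

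Define the stiffness of a formation, and a bound for it that holds over all formations, by
\begin{align}
\Lambda(x^*)&\triangleq\max_{i\in\cM}\min_{k\in P_i}\max_{j\in\cN(i)}\|H_k(x^*_{ji})\|,\nn\\
\Lambda_0&\triangleq\max_{i\in\cM}\min_{k\in P_i}\max_{|z|\leq R}\|H_k(z)\|.\nn
\end{align}

\head{Theorem 1} Let Assumption 1 hold, and suppose that some controller contains the malicious agents at $x^*$.
\begin{enumerate}
\item[(a)] Every malicious agent is balanced and has at least two neighbors. Moreover, $f_0\leq1$.
\item[(b)] If $\bar k_v>2\sqrt{\Lambda(x^*)}$, the cells are pairwise disjoint.
\item[(c)] If $x^*$ lies in a hyperplane, (a) and (b) remain true when attacks are restricted to scalar gains $K_{ij}(t)=k_{ij}(t)I$.\done
\end{enumerate}

\head{Proof} (a) Take $K_{ij}=0$ and a constant $k^i\in P_i$. Then $\cD\to0$ and $u_i\to0$ show that $i$ is balanced. By connectivity, $i$ has a neighbor. If it had only one, at distance $d$, then $\tilde V_k'(d)=0$ for all $k\in P_i$. Since $P_i$ spans $\mathbb{R}^2$, this contradicts $V_a'(d)>0$. If $f_0\geq2$, two malicious agents can apply zero input and keep any initial velocity difference.

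(b) Suppose that $p$ and $q$ overlap at $x^*$. Let $k^p$ and $k^q$ attain the minima in $\Lambda(x^*)$, and choose $\Lambda\in(\Lambda(x^*),\bar k_v^2/4)$. Take $\varepsilon$ so small that $\cD<\varepsilon$ fixes the graph and implies the Hessian bounds of Lemma 1. Start with $\cD(0)<\delta$ and $v_{pq}(0)\neq0$, and choose $n$ with $\xi(0)\geq0$. By (\ref{tri}), $S(0)>0$. Lemma 1 gives $|x_{pq}|\to\infty$, contrary to $\cD<\varepsilon$.

(c) The attacks in (a) are scalar. For (b), keep $k^p,k^q,\Lambda,\varepsilon$ as above and let $n$ be a unit normal of the hyperplane. Use
\begin{align}
k_{pj}=\bar k_v\,\mathrm{sgn}(n^Tv_{jp}),\qquad k_{qj}=-\bar k_v\,\mathrm{sgn}(n^Tv_{jq}).\nn
\end{align}
Let $Z$ and $S_n$ be the sums of $|n^Tx_{ji}|$ and of $|n^Tv_{ji}|$, respectively, over $i\in\{p,q\}$ and $j\in\cN(i)$. Then
\begin{align}
\dot Z\leq S_n,\quad n^Tv_{pq}\leq S_n,\quad n^T(w_p-w_q)=\bar k_vS_n.\nn
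\end{align}
Here $m\geq2$, so (\ref{hess}) bounds the scalar factor in (\ref{grad}) by $\Lambda$ in modulus. Hence $|n^T(F_p-F_q)|\leq\Lambda Z$. The function $\xi_n\triangleq n^Tv_{pq}-\sqrt\Lambda Z$ therefore satisfies
\begin{align}
\dot\xi_n\geq(\bar k_v-\sqrt\Lambda)S_n-\Lambda Z\geq\sqrt\Lambda\,\xi_n.\nn
\end{align}
Start at $x=x^*$, where $Z=0$, with a small $n^Tv_{pq}>0$. Then $n^Tv_{pq}\geq\xi_n\to\infty$, a contradiction.\done

The obstruction is not only local. The next theorem drops the stability requirement and lets the normal agents rearrange the swarm and create links.

\head{Theorem 2} Let Assumption 1 hold and $\bar k_v>2\sqrt{\Lambda_0}$. There is a causal attack with the following properties, for all inputs of the normal agents and every initial state in which the malicious velocities are pairwise distinct.
\begin{enumerate}
\item[(a)] If two malicious agents overlap at some time, then some link is lost.
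\item[(b)] If $N<3f$ and the initial graph is connected, then at least one of the following fails: no link is lost; all $x_{ij}$ with $i\neq j$ converge to nonzero limits; $u_i\to0$ for all $i\in\cM$.\done
\end{enumerate}

\head{Proof} It is enough to define the attack while no link has been lost. During that time the graph only grows, so it changes finitely often. Fix $\Lambda\in(\Lambda_0,\bar k_v^2/4)$.

Before any overlap, each $i\in\cM$ sets $K_{ij}=0$ and alternates, on unit time intervals, between two linearly independent points of $P_i$. Let $p,q$ be the first pair to overlap, with ties broken by index. From then on they use (\ref{att}), with $k^p$ and $k^q$ attaining the minima in $\Lambda_0$. They choose $n$ when they start and again after each change of $\cN(p)$ or $\cN(q)$, always so that the right limit of $\xi$ is nonnegative.

(a) Suppose that no link is lost. Let $\tau$ be the last time at which $\cN(p)$ or $\cN(q)$ changes, or $\tau=0$ if neither changes. The pair overlaps on $(\tau,\infty)$, so $|x_{pq}|<2R$ there. Lemma 1 gives $S\equiv0$ on $(\tau,\infty)$.

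If $\tau=0$, then (\ref{tri}) and continuity give $v_p(0)=v_q(0)$, which is excluded. If $\tau>0$, the link created at $\tau$ has length $R$ at time $\tau$ and is shorter afterwards. But $S\equiv0$ keeps its length constant, a contradiction.

(b) Suppose that all three properties hold. By (a), no overlap ever occurs, so the final cells are disjoint. As $N<3f$ and the graph is connected, some $i\in\cM$ has exactly one neighbor. Their distance tends to some $d\in(0,R]$. Then $u_i\to0$ gives $\tilde V_k'(d)=0$ for two independent vectors $k$, contrary to $V_a'(d)>0$.\done

\head{Remark 3} Selection is confined to the alignment term for a reason. An agent that could also drop neighbors from $F_i$ could keep just one. By the proof of Theorem 1(a), Problem $\mathcal F$ would then have no solution even for $f=1$.\done

\subsection{Hierarchical cell based flocking control}
In this subsection the cells are disjoint. The neighbors of a malicious agent are then normal, and we call them its \emph{guards}. A swarm can follow one malicious agent, but it has to steer the others.

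\head{Definition 3} Agent $i\in\cM$ is \emph{steerable} at $x^*$ if there are matrices $M_j$, $j\in\cN(i)$, such that
\begin{align}
z^T\!\!\sum_{j\in\cN(i)}\!H_k(x^*_{ji})M_j\,z\geq2|z|^2,\quad\forall z\in\mathbb{R}^m,\ k\in P_i.\label{steer}
\end{align}
A distance $d\in(0,R)$ is \emph{firm} for $i$ if $\tilde V_k'(d)\neq0$ and $\tilde V_k''(d)\neq0$ for all $k\in P_i$.\done

\head{Lemma 2} Let $(0,0)\notin P_i$.
\begin{enumerate}
\item[(a)] Under Assumption 2, there is an open interval of firm distances for $i$.
\item[(b)] If a neighbor $j$ is at a firm distance, then (\ref{steer}) holds with only $M_j$ nonzero.
\item[(c)] If $m\geq2$ and the vectors $x^*_{ji}$, $j\in\cN(i)$, have equal length and span $\mathbb{R}^m$, then $i$ is steerable.\done
\end{enumerate}

\head{Proof} (a) As $d\to0$, both ratios in (\ref{ratio}) tend to $-(E+1)^2$. As $d\to R$, both have limits of modulus at most $(E+1)^{-2}$. By compactness of $P_i$, all small $d$ are firm in the first case of Assumption 2, and all $d$ near $R$ are firm in the second.

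(b) Let $d=|x^*_{ji}|$ and $\Pi_j\triangleq\Pi_{x^*_{ji}}$. On the compact connected set $P_i$, each of $\tilde V_k''(d)$ and $\tilde V_k'(d)$ has constant sign and is bounded away from zero. Take $M_j=\alpha\Pi_j+\beta(I-\Pi_j)$, where $\alpha$ and $\beta$ have these signs and large moduli, and use (\ref{hess}).

(c) Let $d$ be the common length. The matrix $A\triangleq\sum_j\Pi_j$ is invertible because the vectors span $\mathbb{R}^m$. The matrix $B\triangleq\sum_j(I-\Pi_j)$ is invertible because they are not all parallel. With $M_j=\alpha\Pi_jA^{-1}+\beta(I-\Pi_j)B^{-1}$,
\begin{align}
\sum_jH_k(x^*_{ji})M_j=\Big(\alpha\tilde V_k''(d)+\beta\frac{\tilde V_k'(d)}{d}\Big)I.\nn
\end{align}
By (\ref{ratio}), $(V_r'/V_a')'>0$, so $\tilde V_k''(d)$ and $\tilde V_k'(d)$ are independent linear forms in $k$. The bracket can thus be any linear form. Since $P_i$ is compact and convex and misses the origin, some linear form is at least $2$ on it.\done

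We now design the controller. Partition the swarm into \emph{groups}: each cell is a group, and each remaining agent is a group by itself. Contract the groups in the graph of $x^*$ and choose a spanning tree whose root is a cell. If one malicious agent is not steerable, take its cell as the root.

Every group other than the root is linked to an agent $l$ of its parent group. Both ends of this link are normal, since the links of a malicious agent stay inside its cell. Let $i$ be the malicious agent of the group, or its only agent, and put
\begin{align}
r\triangleq x_l+x^*_{il},\qquad y\triangleq x_i-r.\label{ref}
\end{align}
For a guard $j$ of $i\in\cM$, let $\zeta_j\triangleq x_{ji}-x^*_{ji}$.

In the root cell set $M_j=0$, and in the other cells take $M_j$ from (\ref{steer}). Choose $\rho>0$ so small that $|x^*_{ji}|+\rho<R$ for all guards, and that in every other cell
\begin{align}
z^T\sum_jH_k(x^*_{ji}+\zeta_j)M_j\,z\geq|z|^2\label{rho}
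\end{align}
whenever $k\in P_i$ and all $|\zeta_j|\leq\rho$. Over this range and over all cells, let $C\geq2$ bound the number of guards of a cell, $\sum_j\|M_j\|$, $\|H_k(x^*_{ji}+\zeta_j)\|+\bar k_v$, and the norm of the matrix in (\ref{rho}). Set
\begin{align}
\mu\triangleq\frac1{16C^3},\qquad\lambda\triangleq\frac\mu{10},\qquad\kappa\triangleq49C^3.\label{gain}
\end{align}
A guard $j$, and an agent $i$ that forms a group by itself, apply respectively
\begin{align}
u_j&=-\kappa\big(\dot\zeta_j+\zeta_j+\mu M_j(\dot y+\lambda y)\big),\label{ug}\\
u_i&=-y-2\dot y.\label{us}
\end{align}

\head{Remark 4} These laws use relative positions and velocities in a common orientation. The guard linked to the parent measures $y$ and $\dot y$. It passes them to any other guard of its cell with $M_j\neq0$, over a local network as in \cite{zh}. If there is no such guard, no communication is needed. The large gain $\kappa$ keeps the guards moving with the malicious agent. The small gain $\mu$ makes their corrections slow, as Remark 2 requires.\done

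\head{Theorem 3} Let Assumption 1 hold with any $\bar k_v$. Suppose that at $x^*$ the cells are pairwise disjoint, all malicious agents are balanced, and all but at most one are steerable. Then the controller (\ref{ug})--(\ref{us}) contains the malicious agents at $x^*$. There is a constant $c_0$ such that, for all sufficiently small $\cD(0)$ and every attack, $\cD(t)\leq c_0e^{-\lambda t/4}\cD(0)$.\done

\head{Proof of Theorem 3} In \emph{Part A} we construct for each group a function $U$ with
\begin{align}
\dot U\leq-\frac\lambda2U+2|\ddot r|,\label{iss}
\end{align}
where the last term is absent for the root. In \emph{Part B} we combine these functions along the tree. The computations hold while the graph is that of $x^*$ and all $|\zeta_j|\leq\rho$.

\emph{Part A.} Consider first a cell other than the root. Put
\begin{align}
s\triangleq\dot y+\lambda y,\quad e_j\triangleq\zeta_j+\mu M_js,\quad\sigma_j\triangleq\dot\zeta_j+e_j,\nn
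\end{align}
so that $u_j=-\kappa\sigma_j$. Let $Y\triangleq\lambda|y|$, $\bar e\triangleq\sum_j|e_j|$ and $\bar\sigma\triangleq\sum_j|\sigma_j|$. Since $i$ is balanced,
\begin{align}
F_i=\sum_j\bar H_j\zeta_j,\quad\bar H_j\triangleq\int_0^1H_{k^i(t)}(x^*_{ji}+\vartheta\zeta_j)\,d\vartheta.\nn
\end{align}
The matrix $Q\triangleq\sum_j\bar H_jM_j$ satisfies $z^TQz\geq|z|^2$ and $\|Q\|\leq C$. Also, $|w_i|\leq\bar k_v\sum_j|\dot\zeta_j|\leq\bar k_v(\bar e+\bar\sigma)$. Hence
\begin{align}
\dot v_i=-\mu Qs+\phi,\qquad|\phi|\leq C(\bar e+\bar\sigma).\label{acc}
\end{align}
The error dynamics are
\begin{align}
\dot y&=-\lambda y+s,& \dot s&=-\mu Qs+\phi+\lambda\dot y-\ddot r,\nn\\
\dot e_j&=-e_j+\sigma_j+\mu M_j\dot s,& \dot\sigma_j&=-\kappa\sigma_j-\dot v_i+\dot e_j.\nn
\end{align}
No derivative of an attack signal appears. Define
\begin{align}
h\triangleq C(\bar e+\bar\sigma)+\lambda(|s|+Y)+|\ddot r|,\qquad T\triangleq C\mu|s|+h.\nn
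\end{align}
Then $|\dot s|\leq T$ and $|\dot v_i|\leq T$. Using $\mu\leq1$, we obtain
\begin{align}
\dot Y&\leq-\lambda Y+\lambda|s|,\nn\\
\tfrac{d}{dt}|s|&\leq-\mu|s|+h,\nn\\
\dot{\bar e}&\leq-\bar e+\bar\sigma+C\mu T,\nn\\
\dot{\bar\sigma}&\leq-(\kappa-1)\bar\sigma+\bar e+2CT.\nn
\end{align}
Let $\gamma\triangleq1/(8C^2)$ and
\begin{align}
U\triangleq3Y+|s|+4C\bar e+\gamma\bar\sigma.\nn
\end{align}
In the resulting bound on $\dot U$, the coefficient of $T$ is $4C^2\mu+2C\gamma=1/(2C)$. Moreover, $T/(2C)\leq(\mu|s|+h)/2$ and $\gamma(\kappa-1)\geq6C$. With $\mu=10\lambda$, it follows that
\begin{align}
\dot U&\leq-3\lambda Y-2\lambda|s|-(4C-\gamma)\bar e-2C\bar\sigma+\tfrac32h\nn\\
&\leq-\tfrac32\lambda Y-\tfrac12\lambda|s|-2C\bar e-\tfrac12C\bar\sigma+\tfrac32|\ddot r|\nn\\
&\leq-\tfrac12\lambda U+\tfrac32|\ddot r|.\label{cell}
\end{align}

In the root cell, $e_j=\zeta_j$ and $|\dot v_i|\leq C(\bar e+\bar\sigma)$. Hence
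\begin{align}
\dot{\bar e}\leq-\bar e+\bar\sigma,\qquad\dot{\bar\sigma}\leq-\kappa\bar\sigma+(C^2+1)(\bar e+\bar\sigma).\nn
\end{align}
Take $U\triangleq\bar e+\gamma\bar\sigma$. Since $\gamma(C^2+1)\leq1/4$ and $\gamma\kappa\geq6$, we get $\dot U\leq-U/2$.

For a single agent, (\ref{us}) and $s\triangleq\dot y+y$ give $\dot y=-y+s$ and $\dot s=-s-\ddot r$. Then $U\triangleq|y|+2|s|$ satisfies $\dot U\leq-U/2+2|\ddot r|$.

This proves (\ref{iss}) in all cases. In each group, the input of every normal agent has norm at most $c_1U$, where $c_1\triangleq\kappa/\gamma$.

\emph{Part B.} Let $U_g$ be the function of group $g$, let $\pi(g)$ be its parent, and let $\ell(g)$ be its depth. By (\ref{ref}), $\ddot r=u_l$ is the input of a normal agent of $\pi(g)$. Thus
\begin{align}
\dot U_g\leq-\tfrac12\lambda U_g+2c_1U_{\pi(g)}.\nn
\end{align}
Set $\omega\triangleq\lambda/(8c_1N)$ and $\mathcal U\triangleq\sum_g\omega^{\ell(g)}U_g$. A group has fewer than $N$ children, so
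\begin{align}
\dot{\mathcal U}\leq\big(-\tfrac12\lambda+2c_1N\omega\big)\mathcal U=-\tfrac14\lambda\,\mathcal U.\label{tot}
\end{align}
Both $\mathcal U$ and $\cD$ are seminorms of $(x-x^*,v)$. Because the tree spans all groups, they vanish on the same subspace, and so they are equivalent. On a small sublevel set of $\mathcal U$, the graph is therefore that of $x^*$ and all $|\zeta_j|<\rho$. By (\ref{tot}) this set is invariant, and the stated bound on $\cD$ follows. Finally, balance and $\cD\to0$ give $u_i\to0$ for $i\in\cM$.\done

Under Theorem 3 the swarm follows the malicious agent of the root cell. If that agent is steerable too, the normal agents can choose the motion instead. Let $\Delta$ be the smallest distance of any $|x^*_{ij}|$, $i\neq j$, from the set $\{0,R\}$.

\head{Corollary 1} In Theorem 3, suppose that all malicious agents are steerable, and that each normal agent knows its own position and velocity relative to a common $C^2$ trajectory $r_0(t)$. Apply (\ref{ug})--(\ref{us}) with no root and with $r=r_0+x^*_i$ in every group. Let
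\begin{align}
\cD_0\triangleq\max_j\big(|x_j-x^*_j-r_0|+|v_j-\dot r_0|\big).\nn
\end{align}
There are $\delta_0,c_2>0$, depending only on $C$, $\rho$ and $\Delta$, such that $\cD_0(0)+\sup|\ddot r_0|<\delta_0$ implies, under every attack,
\begin{align}
\cD_0(t)\leq c_2\big(e^{-\lambda t/2}\cD_0(0)+\sup|\ddot r_0|\big),\nn
\end{align}
with no collision and no change of the graph.\done

\head{Proof} Every group satisfies (\ref{iss}) with $\ddot r=\ddot r_0$, so $U_g(t)\leq e^{-\lambda t/2}U_g(0)+(4/\lambda)\sup|\ddot r_0|$. The quantities $\max_gU_g$ and $\cD_0$ are equivalent, with constants depending only on $C$. For small $\delta_0$, the bound keeps $\cD_0$ below $\min(\rho,\Delta)/3$. The estimates of Part A then remain valid for all time.\done

\subsection{The resilience threshold}
\head{Theorem 4} Consider the swarm (\ref{sys}), (\ref{mal}) under Assumptions 1--2.
\begin{enumerate}
\item[(a)] If $N\geq3f$ and $f_0\leq1$, then Problem $\mathcal F$ is solvable for every $\bar k_v$. The controller is linear and memoryless, needs no communication, and each normal agent measures at most two neighbors.
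\item[(b)] If $\bar k_v>2\sqrt{\Lambda_0}$, then Problem $\mathcal F$ is solvable if and only if $N\geq3f$ and $f_0\leq1$.\done
\end{enumerate}

\head{Proof} (a) For each $i$ with $(0,0)\notin P_i$, Lemma 2(a) gives a firm distance $d_i\neq R/2$. If some agent has $(0,0)\in P_i$, put $d_i=R/3$ and list it first. Let $D\triangleq R-\frac12\min_id_i$.

On a line, place the triples (guard, $i$, guard) one after another, with both guards at distance $d_i$ from $i$. Leave a gap $D$ between consecutive triples. Append the other $N-3f$ agents at spacing $D$.

Consecutive agents are linked. Since $D+d_i>R$ and $2D>R$, the only other pairs at distance at most $R$ can be the two guards of one triple, whose distance is $2d_i\neq R$. We thus have a formation whose cells are the triples. By symmetry, each malicious agent is balanced.

Take the first cell as the root. By Lemma 2(b), each other malicious agent is steerable using only the guard on the side of the root. That guard is the one linked to the parent. Theorem 3 and Remark 4 give the claim.

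(b) Every formation has $\Lambda(x^*)\leq\Lambda_0$. By Theorem 1, a solution requires $f_0\leq1$ and $f$ disjoint cells of at least three agents each. The converse is (a).\done

For $m\geq2$ the formation just constructed lies in a hyperplane. By Theorem 1(c), the threshold is therefore also exact for scalar gains among such formations, for example level formations in $\mathbb{R}^3$.

The last result shows that the bound $3f$ needs both the selectivity and the size of the gains. Its first case includes the controller of \cite{zh} with arbitrarily changing parameters.

\head{Proposition 1} Let Assumption 1 hold, let $N\geq2f+1$, and suppose that every malicious agent has a firm distance $d_i>R/2$. Then Problem $\mathcal F$ is solvable in each of the following cases:
\begin{enumerate}
\item[(a)] attacks are restricted to gains $K_{ij}(t)$ that do not depend on $j$, and $\bar k_v$ is arbitrary;
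\item[(b)] $\bar k_v$ is sufficiently small.\done
\end{enumerate}

\head{Proof} Number the malicious agents $1,\dots,f$. Place the agents on a line in the order $g_0,1,g_1,2,\dots,f,g_f$, where the $g_i$ are normal and agent $i$ is at distance $d_i$ from $g_{i-1}$ and $g_i$. Append the remaining agents at spacing $3R/4$. This is a formation in which only consecutive agents are linked.

Let $u_{g_0}=0$, and let the appended agents use (\ref{us}). Treat $\{i,g_i\}$ as a group, with $l=g_{i-1}$ in (\ref{ref}). Put $\zeta\triangleq x_{g_i}+x_l-2x_i$. Then
\begin{align}
F_i&=\nabla W_{k^i}(x^*_{il}+y+\zeta)-\nabla W_{k^i}(x^*_{il}+y)=\bar H\zeta,\nn\\
w_i&=K_{ig_i}\dot\zeta+(K_{ig_i}-K_{il})\dot y,\nn\\
\ddot\zeta&=u_{g_i}-2\dot v_i+\ddot r,\nn
\end{align}
where $\bar H$ is an average of Hessians at points near $x^*_{il}$. Agent $g_i$ applies (\ref{ug}) with this $\zeta$ and with $M$ from Lemma 2(b).

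Repeat Part A above with this single variable $\zeta$, for small $y$ and $\zeta$. In $\dot\sigma$, the term $-\dot v_i$ becomes $-2\dot v_i+\ddot r$. Since $C\geq2$, this only adds $\gamma|\ddot r|$ to (\ref{cell}). In case (a) nothing else changes, and (\ref{iss}) holds.

In case (b), compute $C$ with $\bar k_v$ replaced by $1$. The second term of $w_i$ adds at most $2\bar k_v(|s|+Y)$ to $h$, and hence at most $3\bar k_vU$ to (\ref{cell}). For $\bar k_v\leq\lambda/12$, (\ref{iss}) holds with $\lambda/4$ in place of $\lambda/2$. Part B, with $\omega$ halved, completes both cases.\done

\section{Examples}
The following examples are analytic.

\head{Example 1} Let $E\geq10$. At $d=R/2$, both ratios in (\ref{ratio}) have modulus greater than $5$. At $d=\sqrt3R/2$, both have modulus less than $1/5$. Suppose that $(0,0)\notin P_i$. If $|k_a|\leq5|k_r|$ on $P_i$, distances slightly above $R/2$ are firm. If $|k_r|\leq5|k_a|$ on $P_i$, the distance $\sqrt3R/2$ is firm. These cases cover agents that flee by dominant repulsion and agents that seek collisions by dominant attraction. Theorem 4(a) and Proposition 1 apply to any mixture of the two types, at ordinary spacings.\done

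\head{Example 2} Let $m=2$, and let $x^*$ be a connected patch of the triangular lattice with spacing $d=R/\sqrt2$. Suppose that every malicious agent has six neighbors, and that $(1,1)\in P_i$ and $(0,0)\notin P_i$. These agents are balanced by symmetry and steerable by Lemma 2(c). For $k=(1,1)$,
\begin{align}
\tilde V_k'(d)=0,\qquad\tilde V_k''(d)=\frac{64R^2(R^2+b)}{(R^2+2b)^3}<\frac{64}{R^2}.\nn
\end{align}
Let $\bar k_v\geq16/R$. By Theorems 1 and 3, the malicious agents can be contained at $x^*$ if and only if any two of them are at least three hops apart. For the radius $R=18\sqrt2$ of the experiment in \cite{zh}, $16/R<0.63$. Thus the obstruction already occurs for gains smaller in norm than the nominal gain $1$. The uniform constant $\Lambda_0$ can be much larger than $\Lambda(x^*)$, because it also covers links of length near $0$ or $R$.\done

\section{Conclusion}
Malicious agents with changeable, neighbor-dependent matrix gains can be kept in a flock, but for large gains each needs two normal neighbors of its own. Under Assumptions 1--2 and $\bar k_v>2\sqrt{\Lambda_0}$, local containment is possible exactly when $N\geq3f$ and at most one malicious agent can switch off its potential. A linear distributed controller attains this bound, and neither global information nor unbounded effort improves it. We have not determined the exact threshold for small gains, for gains that are the same for all neighbors, or for scalar gains in formations that span $\mathbb{R}^m$ with $m\geq2$.

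\end{document}
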